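\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\intercal}
\newcommand{\op}{\mathrm{op}}

\title{Uniqueness, Matching Bounds and Optimal Rates\\ for Log-Concave Perceptron Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Contucci, Gerace and Mingione bounded the quenched pressure of a log-concave perceptron trained on a Gaussian mixture between the sup--inf and the inf--sup of a reduced potential. They later identified the limit with a sup--inf, without exchanging the two optimizations or proving that the fixed-point equations have a single solution. We prove both facts, at every positive temperature and density and under weaker hypotheses. The equations have exactly one solution, and it is a global saddle point of the reduced potential, so the two bounds always coincide. The pressure converges at the optimal rate $1/N$, the overlaps have mean square error $O(1/N)$, and the formulas for the training and generalization errors become unconditional. Uniqueness and the finite-size estimates are proved for a much larger class of models, with several outputs, several classes with different covariances, and non-separable priors.
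\end{abstract}

\section{Introduction}

Rosenblatt's perceptron \cite{Rosenblatt} entered statistical mechanics through the work of Gardner and Derrida \cite{Gardner,GD}. They predicted that, when the number $M$ of patterns is proportional to the number $N$ of weights, its thermodynamics is governed by a few overlaps solving a system of replica-symmetric equations. For convex learning problems at zero temperature this picture is now rigorous in great generality \cite{TAH}. This includes Gaussian mixtures \cite{Mignacco,Loureiro} and uniqueness theorems for the limiting equations, see \cite{CCPV} and its references.

Positive temperature is more delicate. Shcherbina and Tirozzi \cite{ST} and Talagrand \cite[Chapter 3]{Tal} showed that log-concavity forces the overlaps to concentrate, and that their means nearly solve the equations. To conclude by this route one must know that there is only one solution. Uniqueness is a hypothesis in the general theorem of \cite{BCPS}. Finding conditions for it is part of \cite[Research Problem 3.2.13]{Tal}, as recalled in \cite{CCM}. Posterior marginals of related generalized linear models are studied in \cite{SS}.

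Camilli, Contucci, Gerace and Mingione \cite{CCGM} took a variational route, based on adaptive interpolation \cite{BM}. For a perceptron trained on two Gaussian clouds, with a concave utility and a separable log-concave prior, their main theorem states that the quenched pressure $p_N$ obeys
\begin{equation}\label{eq:old}
\sup_{\rho\ge0}\inf_{r\ge0}\Phi^\star(\rho,r)\le\liminf_N p_N\le\limsup_N p_N\le\inf_{r\ge0}\sup_{\rho\ge0}\Phi^\star(\rho,r)
\end{equation}
for an explicit reduced potential $\Phi^\star$. They gave numerical evidence that the two sides agree. Soon afterwards, variational formulas appeared for the Ising and spherical perceptrons without concavity \cite{OpenAI}, and Chen and Mourrat described the underlying Hamilton--Jacobi structure \cite{CM}. The strongest result we know for the model of \cite{CCGM} is \cite[Theorem 2.4]{CCGM2}. It gives $\lim p_N=\sup_\rho\inf_r\widehat\Phi^\star$, where $\widehat\Phi^\star$ is $\Phi^\star$ with one constraint removed. It does not decide whether the upper bound in \eqref{eq:old} is sharp, it gives no rate, and its consequences for learning require assumptions on the optimizers. For the Shcherbina--Tirozzi model, the companion paper \cite{CCM} also proves convergence of the mean overlaps at densities below ten, and leaves uniqueness open.

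In this paper we prove that the fixed-point equations have exactly one solution, that the two sides of \eqref{eq:old} are always equal, and that $p_N$ approaches their common value at rate $1/N$. The first and third statements are proved for models with matrix-valued order parameters, which include softmax classification of anisotropic mixtures with non-separable priors. These lie outside the scalar, isotropic setting of \cite{CCGM,CCGM2,CCM}. Concavity of the utility is used throughout, and we add nothing to the non-concave results of \cite{OpenAI,CM,CCGM2}.

The proof has two independent parts. In the first we run the interpolation of \cite{CCGM} along the straight line determined by an arbitrary solution of the equations. Propagating overlap estimates along such a line is a classical high-temperature strategy, due to Guerra and Toninelli \cite{GT} and to Lata{\l}a \cite[Section 1.4]{Tal}; see \cite{CI} for a recent high-temperature analysis by characteristics. We observe that no smallness condition is needed once all order parameters concentrate at the rate $N^{-1/2}$, because their means then satisfy a linear differential inequality whose coefficients do not depend on $N$. Thus \emph{every} solution describes the Gibbs measure, and so there is only one. In the second part we prove tangent inequalities for the potential along two explicit curves. They replace the missing concavity in $\rho$ and convexity in $r$. The tool is the control representation of Bou\'e--Dupuis and Borell \cite{BD,Borell}, with the martingale identities familiar from the Parisi equation \cite{AC}. The curves were suggested by the variance inequality behind the (B)-theorem \cite{CFM}.

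Section~\ref{sec:def} contains the models and the statements, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:examples} specializes the results to three standard settings. Auxiliary lemmata and the concentration estimates are in the appendices. No theorem of \cite{CCGM,CCGM2,CCM} is used in the proofs.

\section{Definitions and main results}\label{sec:def}

We write $A\cdot B=\operatorname{tr}(A^\tp B)$ and $|A|^2=A\cdot A$ for vectors and matrices. The letters $Z,v,z,\xi$ denote independent standard Gaussian variables, vectors or matrices.

\subsection{The binary mixture}

Let $\alpha,\kappa>0$ and $\lambda\ge0$. The labels $y_\mu$, $\mu\le M$, are independent uniform signs. The centroid $\theta\in\R^N$ is independent of them and has i.i.d.\ coordinates of law $P_\theta$. The patterns and the Hamiltonian are
\begin{equation}\label{eq:H}
g_\mu=\frac{\lambda y_\mu\theta}{\sqrt N}+Z_\mu,\qquad
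-H_N(\sigma)=\sum_{\mu\le M}u_{y_\mu}\Big(\frac{g_\mu\cdot\sigma}{\sqrt N}\Big)-\sum_{i\le N}\phi(\sigma_i)-\frac\kappa2|\sigma|^2 .
\end{equation}
We assume:
\begin{itemize}
\item[A1)] $u_{\pm1}\in C^2(\R)$ satisfy $-C\le u_y''\le0$ and are not both affine;
\item[A2)] $\phi:\R\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite on some open interval;
\item[A3)] $P_\theta$ has second moment one and finite fourth moment.
\end{itemize}
The quenched pressure is $p_N=N^{-1}\E\log\int e^{-H_N(\sigma)}d\sigma$, and $M/N\to\alpha$. The bracket $\langle\cdot\rangle$ averages over independent replicas $\sigma^1,\sigma^2,\dots$ from the Gibbs measure. We set $Q_{ab}=\sigma^a\cdot\sigma^b/N$ and $M_a=\theta\cdot\sigma^a/N$.

\begin{defn}[Variational potential, \cite{CCGM}]
Let
\[
F_y(x,s)=\log\E_\xi e^{u_y(x+\sqrt s\xi)},\qquad
G(x,\delta)=\log\int_\R e^{-\phi(\sigma)-\frac{\kappa+\delta}2\sigma^2+x\sigma}d\sigma .
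\]
For $\rho\ge q\ge0$, $r,\delta\ge0$ and $m,h\in\R$, with $y$ a uniform sign and $\theta\sim P_\theta$, put
\begin{align}\label{eq:Phi}
\Phi(\rho,q,m,r,\delta,h)={}&\alpha\E F_y(\lambda ym+\sqrt qv,\rho-q)+\E G(\lambda h\theta+\sqrt rz,\delta)\nonumber\\
&+\frac{\delta\rho}2-\frac{r(\rho-q)}2-\lambda mh .
\end{align}
The reduced potential is $\Phi^\star(\rho,r)=\sup_{q,m}\inf_{\delta,h}\Phi$, over
\[
0\le q\le\rho,\quad \rho-q\le\kappa^{-1},\quad m^2\le\rho,\qquad 0\le\delta\le\alpha C,\quad h^2\le\alpha r .
\]
Dropping the constraint $\rho-q\le\kappa^{-1}$ gives the potential $\widehat\Phi^\star\ge\Phi^\star$ of \cite{CCGM2}.
\end{defn}

With primes denoting $x$-derivatives, evaluated at the arguments in \eqref{eq:Phi}, the fixed-point equations are
\begin{equation}\label{eq:FP}
\begin{aligned}
q&=\E (G')^2,&\rho-q&=\E G'',&m&=\E\,\theta G',\\
r&=\alpha\E (F_y')^2,&\delta&=-\alpha\E F_y'',&h&=\alpha\E\,yF_y' .
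\end{aligned}
\end{equation}

\begin{remark}
We have set the inverse temperature to one. The model, potential and constraints of \cite{CCGM} at any $\beta>0$ are recovered by multiplying $u_y,\phi,\kappa,C$ by $\beta$ and replacing $(r,\delta,h)$ with $(\beta^2r,\beta\delta,\beta h)$. The hypotheses of \cite{CCGM,CCGM2} imply A1--A3. We do not need their Poincar\'e inequality for $P_\theta$, their bound on $u_{+1}-u_{-1}$, or any regularity of $\phi$. In particular $\ell_1$ penalties and sign or box constraints on the weights are allowed.
\end{remark}

\begin{thm}[Solution of the binary model]\label{thm:main}
Assume A1--A3.
\begin{enumerate}[label=(\roman*)]
\item The system \eqref{eq:FP} has exactly one solution $(\rho_*,q_*,m_*,r_*,\delta_*,h_*)$. Let $p$ be the value of $\Phi$ there.
\item For all $\rho,r\ge0$,
\begin{equation}\label{eq:saddle}
\widehat\Phi^\star(\rho,r_*)\le p\le\Phi^\star(\rho_*,r).
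\end{equation}
Hence $(\rho_*,r_*)$ is a global saddle point of both $\Phi^\star$ and $\widehat\Phi^\star$, and
\[
\sup_{\rho\ge0}\inf_{r\ge0}\Phi^\star(\rho,r)=\inf_{r\ge0}\sup_{\rho\ge0}\Phi^\star(\rho,r)=p .
\]
\item Let $\epsilon_N=N^{-1}+|M/N-\alpha|$. There is a constant $K$, independent of $N$, such that
\begin{equation}\label{eq:rate}
|p_N-p|+\E\big\langle(Q_{11}-\rho_*)^2+(Q_{12}-q_*)^2+(M_1-m_*)^2\big\rangle\le K\epsilon_N .
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}
For $M=\lfloor\alpha N\rfloor$ the error is $O(1/N)$, and this order cannot be improved. Take $\lambda=0$, $\phi=0$, $u_y(x)=-x^2/2$ and $M=N$. Up to an additive constant, $p_N=-(2N)^{-1}\E\operatorname{tr}f(Z^\tp Z/N)$ with $f(x)=\log(\kappa+x)$. By \cite{BS}, $-2N(p_N-p)$ converges to
\[
\frac{f(0)+f(4)}4-\frac1{2\pi}\int_0^4\frac{f(x)\,dx}{\sqrt{x(4-x)}},
\]
which is negative because $f$ is strictly concave.
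\end{remark}

The following formulas appear in \cite{CCGM,CCGM2}, without rates and under matching or selection hypotheses. Those hypotheses can now be dropped.

\begin{corollary}[Training loss and generalization error]\label{cor:errors}
Assume A1--A3, and let $\nu_*=\lambda ym_*+\sqrt{q_*}v+\sqrt{\rho_*-q_*}\,\xi$. Then
\[
\frac1M\sum_{\mu\le M}\E\Big\langle u_{y_\mu}\Big(\frac{g_\mu\cdot\sigma}{\sqrt N}\Big)\Big\rangle
=\E\frac{\E_\xi u_y(\nu_*)e^{u_y(\nu_*)}}{\E_\xi e^{u_y(\nu_*)}}+O(\sqrt{\epsilon_N}).
\]
If $(g',y')$ is a fresh example with the same centroid and $W_{\pm1}$ are bounded and measurable, then
\[
\E\Big\langle W_{y'}\Big(\frac{g'\cdot\sigma}{\sqrt N}\Big)\Big\rangle=\E W_y(\lambda ym_*+\sqrt{\rho_*}\,v)+O(\sqrt{\epsilon_N}).
\]
\end{corollary}

\subsection{Several outputs, general covariances and non-separable priors}

Fix integers $k,d,J\ge1$. The weights now form a matrix $\sigma\in\R^{N\times k}$. The patterns are split into groups $I_1,\dots,I_J$, and in any formula involving a pattern $\mu$ the index $j$ denotes its group. Given deterministic $\theta\in\R^{N\times d}$, $y_\mu\in\R^d$ and nonzero $A_j\in\R^{N\times N}$, set $\Sigma_j=A_j^\tp A_j$ and
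\begin{equation}\label{eq:Hgen}
g_\mu=\frac{\theta y_\mu}{\sqrt N}+A_j^\tp Z_\mu,\qquad
-H_N(\sigma)=\sum_{\mu\le M}u_\mu\Big(\frac{\sigma^\tp g_\mu}{\sqrt N}\Big)-V(\sigma).
\end{equation}
We assume:
\begin{itemize}
\item[B1)] $u_\mu\in C^2(\R^k)$ and $-CI\preceq\nabla^2u_\mu\preceq0$;
\item[B2)] $V:\R^{N\times k}\to\R\cup\{+\infty\}$ is lower semicontinuous, finite on some open ball, and $V-\kappa|\cdot|^2/2$ is convex; we call $\sigma_0$ the minimizer of $V$;
\item[B3)] $\|A_j\|_\op\le C$, and $M$, $|\theta|^2$, $|\sigma_0|^2$, $\sum_\mu|y_\mu|^2$, $\sum_\mu|\nabla u_\mu(0)|^2$ are all at most $CN$.
\end{itemize}
The pressure $p_N$ and the bracket are defined as before. The overlaps are the matrices
\[
Q^j_{ab}=\frac1N(\sigma^a)^\tp\Sigma_j\sigma^b,\qquad M_a=\frac1N(\sigma^a)^\tp\theta .
\]

\begin{defn}[Matrix potential and fixed-point map]\label{def:gen}
A \emph{trial point} $\omega$ consists of positive semidefinite $k\times k$ matrices $(q_j,s_j,r_j,\delta_j)_{j\le J}$ and of $m,h\in\R^{k\times d}$. Here $s_j$ plays the role of $\rho-q$. With $v_\mu,\xi\in\R^k$ and $z_j\in\R^{N\times k}$, let
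\begin{gather*}
F_\mu(x,s)=\log\E_\xi e^{u_\mu(x+s^{1/2}\xi)},\qquad x_\mu=my_\mu+q_j^{1/2}v_\mu,\\
\mathcal B=\sum_jA_j^\tp z_jr_j^{1/2}+\theta h^\tp,\qquad
\mathcal H_\omega(\sigma)=V(\sigma)+\frac12\sum_j\delta_j\cdot\sigma^\tp\Sigma_j\sigma-\mathcal B\cdot\sigma,
\end{gather*}
and let $\langle\cdot\rangle_\omega$ be the Gibbs average for $\mathcal H_\omega$. The potential is
\[
\Phi_N(\omega)=\frac1N\sum_\mu\E F_\mu(x_\mu,s_j)+\frac1N\E\log\int e^{-\mathcal H_\omega}d\sigma+\frac12\sum_j\big[\delta_j\cdot(q_j+s_j)-r_j\cdot s_j\big]-m\cdot h .
\]
With the derivatives of $F_\mu$ evaluated at $(x_\mu,s_j)$, the fixed-point equations are
\begin{equation}\label{eq:FPgen}
\begin{gathered}
q_j=\E\langle Q^j_{12}\rangle_\omega,\qquad s_j=\E\langle Q^j_{11}-Q^j_{12}\rangle_\omega,\qquad m=\E\langle M_1\rangle_\omega,\\
r_j=\frac1N\sum_{\mu\in I_j}\E\nabla F_\mu\nabla F_\mu^\tp,\quad
\delta_j=-\frac1N\sum_{\mu\in I_j}\E\nabla^2F_\mu,\quad
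h=\frac1N\sum_\mu\E\nabla F_\mu\,y_\mu^\tp .
\end{gathered}
\end{equation}
We abbreviate them as $\omega=\mathcal T(\omega)$.
\end{defn}

\begin{thm}[Uniqueness and finite-size estimate]\label{thm:gen}
Assume B1--B3.
\begin{enumerate}[label=(\roman*)]
\item The map $\mathcal T$ has exactly one fixed point $\omega_*$. Its norm is bounded in terms of $C,\kappa,k,d,J$, and its matrices $s_j$ are positive definite.
\item Let $\omega$ be any trial point with $|\omega|\le R$ and $s_j\succeq R^{-1}I$ for all $j$. Then
\begin{multline}\label{eq:gen}
|p_N-\Phi_N(\omega)|+\E\Big\langle\sum_j\big(|Q^j_{11}-q_j-s_j|^2+|Q^j_{12}-q_j|^2\big)+|M_1-m|^2\Big\rangle\\
\le K\Big(\frac1N+|\mathcal T(\omega)-\omega|^2\Big),
\end{multline}
where $K$ depends only on $C,\kappa,k,d,J,R$.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:CR}
At $\omega=\omega_*$ the error is $K/N$. It is uniform along a sequence of models as soon as the $s_j$ stay uniformly positive. This holds, for instance, if $V\in C^2$, $\nabla^2V\preceq CI$ and $\operatorname{tr}\Sigma_j\ge N/C$. Indeed, $\nabla^2\mathcal H_{\omega_*}$ is then bounded, so by the Cram\'er--Rao inequality the covariance of $\sigma$ under $\langle\cdot\rangle_{\omega_*}$ is at least a fixed multiple of the identity.
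\end{remark}

\section{Proofs}\label{sec:proofs}

\paragraph{Roadmap of the proof}
Proposition~\ref{prop:sum} computes the derivatives of the pressure and of the order parameters along a straight interpolation path. Combined with the concentration estimates of Proposition~\ref{prop:conc} and Gr\"onwall's lemma, it gives Theorem~\ref{thm:gen}(ii). An energy estimate gives existence of a fixed point, and \eqref{eq:gen} then forces uniqueness. Parts (i) and (iii) of Theorem~\ref{thm:main} follow by conditioning on the labels and the centroid. Part (ii) concerns only scalar functions, and rests on the tangent inequalities of Proposition~\ref{prop:tangent}.

\subsection{Interpolation along a straight line}

Fix $\omega$ as in Theorem~\ref{thm:gen}(ii). In this subsection and in Appendix~\ref{app:conc}, constants $K$ depend only on $C,\kappa,k,d,J,R$. For $t\in[0,1]$ let $U_\mu=F_\mu(\cdot,ts_j)$ and
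\begin{align*}
X_\mu(\sigma)&=\sqrt{\frac{1-t}N}\,\sigma^\tp A_j^\tp Z_\mu+(1-t)\frac{\sigma^\tp\theta}Ny_\mu+t\,my_\mu+\sqrt t\,q_j^{1/2}v_\mu,\\
-H^t(\sigma)&=\sum_\mu U_\mu(X_\mu(\sigma))-V(\sigma)-\frac t2\sum_j\delta_j\cdot\sigma^\tp\Sigma_j\sigma
+\Big(\sqrt t\sum_jA_j^\tp z_jr_j^{1/2}+t\,\theta h^\tp\Big)\cdot\sigma .
\end{align*}
This is the matrix version of the interpolation of \cite{CCGM}, with constant velocities and with the annealed noise $\xi$ integrated out. Let $\langle\cdot\rangle_t$ be its Gibbs average. We have $H^0=H_N$. At $t=1$ we have $X_\mu=x_\mu$ and $\langle\cdot\rangle_1=\langle\cdot\rangle_\omega$.

A superscript $a$ means evaluation at the replica $\sigma^a$, so that $\nabla U_\mu^a=(\nabla U_\mu)(X_\mu(\sigma^a))$. Define
\begin{align*}
\Delta Q^j_{ab}&=Q^j_{ab}-q_j-\one_{a=b}\,s_j,\qquad\qquad\Delta M_a=M_a-m,\\
\Delta S^j_{ab}&=\frac1N\sum_{\mu\in I_j}\big[\nabla U^a_\mu(\nabla U^b_\mu)^\tp+\one_{a=b}\nabla^2U^a_\mu\big]-(r_j-\one_{a=b}\,\delta_j),\\
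\Delta H_a&=\frac1N\sum_\mu\nabla U^a_\mu\,y_\mu^\tp-h,\\
\Omega_{ab}&=\frac12\sum_j\Delta Q^j_{ab}\cdot\Delta S^j_{ab}+\one_{a=b}\,\Delta M_a\cdot\Delta H_a .
\end{align*}
The entries of $\Delta Q^j_{11},\Delta Q^j_{12},\Delta M_1$ are called \emph{spin observables}. The entries of $\Delta S^j_{11},\Delta S^j_{12},\Delta H_1$ are called \emph{pattern observables}. The latter are functions of the fields $X^a_\mu$, and $\nabla^a_\mu$ denotes the gradient in $X^a_\mu$; it vanishes on spin observables. Finally, set
\[
(c_{ab})_{a,b\le4}=\begin{pmatrix}1&1&-2&0\\1&1&-2&0\\-2&-2&-2&3\\0&0&3&0\end{pmatrix}.
\]
The diagonal entries of this matrix sum to zero, and so do the off-diagonal entries.

\begin{prop}[Sum rules]\label{prop:sum}
One has
\begin{equation}\label{eq:sum}
p_N=\Phi_N(\omega)+\int_0^1\E\langle\Omega_{11}-\Omega_{12}\rangle_t\,dt .
\end{equation}
For every spin or pattern observable $f$ and $0<t<1$, with $\bar f=f-\E\langle f\rangle_t$,
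\begin{equation}\label{eq:der}
\frac d{dt}\E\langle f\rangle_t=-N\sum_{a,b\le4}c_{ab}\,\E\langle\bar f\,\Omega_{ab}\rangle_t-\E\langle\mathcal Rf\rangle_t,
\end{equation}
where
\[
\mathcal Rf=\sum_\mu\sum_{a\le2}\Big[\frac12\sum_{b\le2}\Delta Q^j_{ab}\cdot\nabla^a_\mu(\nabla^b_\mu)^\tp f
+\sum_{b\le3}c_{ab}\,\Delta Q^j_{ab}\cdot\nabla^a_\mu f\,(\nabla U^b_\mu)^\tp+(\Delta M_ay_\mu)\cdot\nabla^a_\mu f\Big].
\]
\end{prop}

\begin{proof}
We differentiate and integrate by parts in $(Z,v,z)$, as in \cite[Section 1.4]{Tal}. The polynomial bounds of Lemma~\ref{lem:smooth} and Appendix~\ref{app:conc} justify this. By dominated convergence they also show that the interpolating pressure and the moments of spin observables are continuous on $[0,1]$, and that the means of pattern observables are continuous on $(0,1]$.

Write $\langle f\rangle_t=\mathcal Z^{-2}\iint fw^1w^2$, where $w^a=e^{-H^t(\sigma^a)}$ and $\mathcal Z=\int e^{-H^t}$. For fixed configurations, the Gaussian fields $X^a_\mu$ are independent over $\mu$, and
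\[
\frac d{dt}\E X^a_\mu=-\Delta M_ay_\mu,\qquad\frac d{dt}\operatorname{Cov}(X^a_\mu,X^b_\mu)=-(Q^j_{ab}-q_j).
\]
The function $e^{U_\mu}$ and its spatial derivatives solve the heat equation $\partial_t=\frac12s_j\cdot\nabla^2$. As a function of the fields, $fw^1w^2$ is a linear combination of products of such solutions, because $e^U\nabla U=\nabla e^U$ and $e^U(\nabla U\nabla U^\tp+\nabla^2U)=\nabla^2e^U$. So the $t$-dependence through $X_\mu$ and $U_\mu$ acts as the operator
\[
-\sum_\mu\Big[\frac12\sum_{a,b}\Delta Q^j_{ab}\cdot\nabla^a_\mu(\nabla^b_\mu)^\tp+\sum_a(\Delta M_ay_\mu)\cdot\nabla^a_\mu\Big],
\]
where a derivative falling on $\mathcal Z$ creates a new replica. The rules $\partial\mathcal Z^{-2}=-2\mathcal Z^{-3}\partial\mathcal Z$ and $\partial\partial'\mathcal Z^{-2}=-2\mathcal Z^{-3}\partial\partial'\mathcal Z+6\mathcal Z^{-4}\partial\mathcal Z\,\partial'\mathcal Z$ produce the coefficients $c_{ab}$. The terms in which $f$ is differentiated add up to $-\mathcal Rf$. The others add up to
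\[
-Nf\sum_{a,b}c_{ab}\Big[\frac12\sum_j\Delta Q^j_{ab}\cdot(\Delta S^j_{ab}+r_j-\one_{a=b}\delta_j)+\one_{a=b}\Delta M_a\cdot(\Delta H_a+h)\Big].
\]
In the same way, the last two terms of $-H^t$ contribute
\[
Nf\sum_{a,b}c_{ab}\Big[\frac12\sum_jQ^j_{ab}\cdot(r_j-\one_{a=b}\delta_j)+\one_{a=b}M_a\cdot h\Big].
\]
The sum of these two expressions is $Nf\sum c_{ab}(\pi_{ab}-\Omega_{ab})$, where
\[
\pi_{ab}=\frac12\sum_j(q_j+\one_{a=b}s_j)\cdot(r_j-\one_{a=b}\delta_j)+\one_{a=b}\,m\cdot h .
\]
Both $\pi_{ab}$ and $\E\langle\Omega_{ab}\rangle_t$ depend only on whether $a=b$, so their sums against $c_{ab}$ vanish. We may therefore drop $\pi_{ab}$ and replace $f$ by $\bar f$, which gives \eqref{eq:der}.

For $N^{-1}\E\log\mathcal Z$ the same computation gives the derivative $\pi_{11}-\pi_{12}-\E\langle\Omega_{11}-\Omega_{12}\rangle_t$. Its value at $t=1$ is the sum of the first two terms of $\Phi_N(\omega)$, and the remaining terms of $\Phi_N(\omega)$ equal $\pi_{12}-\pi_{11}$. This proves \eqref{eq:sum}.
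\end{proof}

The factor $N$ in \eqref{eq:der} is compensated by the following estimates, proved in Appendix~\ref{app:conc}. We write $\|f\|_n=(\E\langle|f|^n\rangle_t)^{1/n}$.

\begin{prop}[Concentration at the optimal rate]\label{prop:conc}
Let $0<t\le1$. If $f$ is a spin observable, then $\|\bar f\|_4\le KN^{-1/2}$ and $\mathcal Rf=0$. If $f$ is a pattern observable, then
\[
\|\bar f\|_4\le\frac K{\sqrt{Nt}},\qquad\E\langle|\mathcal Rf|\rangle_t\le\frac Kt\max_{g\ \mathrm{spin}}\|g\|_2 .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(ii)]
Let $e_1(t)$ and $e_2(t)$ be the maxima of $|\E\langle f\rangle_t|$ over spin and pattern observables respectively, and set
\[
\mathcal E(t)=N^{-1/2}+e_1(t)+\sqrt t\,e_2(t).
\]
By the definition of $\mathcal T$, we have $\mathcal E(1)\le K\varepsilon$, where $\varepsilon=N^{-1/2}+|\mathcal T(\omega)-\omega|$.

Up to relabelling of replicas, each $\Omega_{ab}$ is a linear combination of boundedly many products $g_1g_2$ of a spin observable and a pattern observable. Split each factor into its mean and its fluctuation. The product of the two means does not contribute to $\E\langle\bar fg_1g_2\rangle_t$, since $\bar f$ is centered. Hence
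\[
|\E\langle\bar fg_1g_2\rangle_t|\le\|\bar f\|_4\big(\|\bar g_1\|_4\|\bar g_2\|_4+e_1\|\bar g_2\|_4+e_2\|\bar g_1\|_4\big)\le\frac{K\|\bar f\|_4}{\sqrt{Nt}}\,\mathcal E(t).
\]
By \eqref{eq:der} and Proposition~\ref{prop:conc}, $|\frac d{dt}\E\langle f\rangle_t|$ is at most $Kt^{-1/2}\mathcal E(t)$ for a spin observable, and at most $Kt^{-1}\mathcal E(t)$ for a pattern observable. Integrating from $t$ to $1$,
\[
\mathcal E(t)\le\mathcal E(1)+K\int_t^1\Big(\frac1{\sqrt\tau}+\frac{\sqrt t}\tau\Big)\mathcal E(\tau)\,d\tau\le\mathcal E(1)+2K\int_t^1\frac{\mathcal E(\tau)}{\sqrt\tau}\,d\tau .
\]
The kernel is integrable, so Gr\"onwall's lemma gives $\mathcal E(t)\le K\varepsilon$ on $(0,1]$. Thus $\|g_1\|_2\le K\varepsilon$ for spin observables and $\|g_2\|_2\le K\varepsilon/\sqrt t$ for pattern observables. Letting $t\downarrow0$ in the first bound controls the overlaps in \eqref{eq:gen}. Together the two bounds give $|\E\langle\Omega_{ab}\rangle_t|\le K\varepsilon^2/\sqrt t$, and \eqref{eq:sum} controls the pressure.
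\end{proof}

\subsection{Existence and uniqueness of the fixed point}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(i)]
Here constants depend only on $C,\kappa,k,d,J$.

\textbf{Existence}: The first line of \eqref{eq:FPgen} defines a map $\mathcal T_1:(r,\delta,h)\mapsto(q,s,m)$, and the second a map $\mathcal T_2$ in the opposite direction. By Lemmas~\ref{lem:LC} and \ref{lem:smooth} they are continuous and preserve the semidefiniteness constraints. It suffices to bound by $K$ all solutions $\zeta=(r,\delta,h)$ of $\zeta=\tau\mathcal T_2\mathcal T_1\zeta$ with $\tau\in[0,1]$. Brouwer's theorem, applied to $\mathcal T_2\mathcal T_1$ followed by the radial retraction onto a larger ball, then gives a fixed point of $\mathcal T_2\mathcal T_1$.

Take such a $\zeta$, let $(q,s,m)=\mathcal T_1\zeta$, and put
\[
\Gamma^2=\frac1N\E|\langle\sigma\rangle_\omega|^2,\qquad\Xi=\sum_j(r_j\cdot s_j-\delta_j\cdot q_j)+h\cdot m .
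\]
We have $|s_j|\le K$ by Lemma~\ref{lem:LC}, and $|q_j|^{1/2}+|m|\le K\Gamma$. Lemma~\ref{lem:smooth}(i) then gives $|\delta_j|\le K$ and $|r_j|^{1/2}+|h|\le K(1+\Gamma)$. In particular $\E|\mathcal B|^2\le KN(1+\Gamma)^2$. It remains to bound $\Gamma$, which we do by computing $\Xi$ in two ways.

Let $\hat\sigma$ minimize $\mathcal H_\omega$. Strong monotonicity of the subdifferential of $V$ gives
\[
\kappa|\hat\sigma-\sigma_0|^2\le\Big(\mathcal B-\sum_j\Sigma_j\hat\sigma\delta_j\Big)\cdot(\hat\sigma-\sigma_0).
\]
Both $|\hat\sigma-\langle\sigma\rangle_\omega|$ and $|\sigma_0|$ are at most $K\sqrt N$. Integration by parts gives $N^{-1}\E\,\mathcal B\cdot\langle\sigma\rangle_\omega=\sum_jr_j\cdot s_j+h\cdot m$. Taking expectations, we obtain $\kappa\Gamma^2\le\Xi+K(1+\Gamma)$.

Now let $\tilde x_\mu=x_\mu+s_j\nabla F_\mu$. Integration by parts in $v_\mu$ gives
\[
\Xi=\frac\tau N\sum_\mu\E\,\nabla F_\mu\cdot\tilde x_\mu .
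\]
By Lemma~\ref{lem:smooth}(i) and concavity of $u_\mu$,
\[
\nabla F_\mu\cdot\tilde x_\mu\le\nabla u_\mu(\tilde x_\mu)\cdot\tilde x_\mu+K|\tilde x_\mu|\le(|\nabla u_\mu(0)|+K)|\tilde x_\mu| .
\]
Since $\sum_\mu\E|\tilde x_\mu|^2\le KN(1+\Gamma)^2$, we get $\Xi\le K(1+\Gamma)$. Therefore $\Gamma\le K$.

\textbf{Uniqueness}: At any fixed point, and for any nonzero $e\in\R^k$,
\[
e^\tp s_je=N^{-1}\E\big\langle|A_j(\sigma-\langle\sigma\rangle_\omega)e|^2\big\rangle_\omega>0,
\]
because $A_j\ne0$ and the measure has a density. Two fixed points therefore satisfy the hypotheses of part (ii) with a common $R$.

For $n\ge1$, build a model of size $nN$ as follows. Stack $n$ copies of $\theta$. Replace $A_j$ by the block-diagonal matrix with $n$ blocks $A_j$, and $V$ by the sum of $V$ over the $n$ blocks of weights. Repeat each pair $(u_\mu,y_\mu)$ $n$ times in its group, with independent noises in $\R^{nN}$. This model satisfies B1--B3 with the same constants, and it has the same map $\mathcal T$. By \eqref{eq:gen}, as $n\to\infty$ its mean overlaps converge to the values prescribed by either fixed point. The two points thus have the same $(q,s,m)$, and the second line of \eqref{eq:FPgen} shows that they are equal.
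\end{proof}

\begin{remark}\label{rem:exist}
The existence proof uses the labels and the centroid only through their second moments. It applies unchanged when the normalized sums over patterns and over sites are replaced by $\alpha\E_y$ and $\E_\theta$, as in \eqref{eq:FP}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
A solution of \eqref{eq:FP} exists by Remark~\ref{rem:exist}. We prove \eqref{eq:rate} for an arbitrary solution. This identifies $(\rho_*,q_*,m_*)$ with the limit of the mean overlaps, and uniqueness follows from the second line of \eqref{eq:FP}.

Conditionally on the labels and the centroid, \eqref{eq:H} is the model \eqref{eq:Hgen} with $k=d=J=1$, $A_1=I$ and labels $\lambda y_\mu$. Take the trial point
\[
\omega=(q,s,r,\delta,m,h)=(q_*,\rho_*-q_*,r_*,\delta_*,m_*,\lambda h_*),
\]
for which $s=\E G''>0$. Let $L=|\theta|^2/N$. On the event $\{L\le2\}$, B1--B3 hold with constants independent of $N$, so \eqref{eq:gen} applies.

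Since $0\le G''\le1/\kappa$, the components of $\mathcal T(\omega)$ are normalized sums of i.i.d.\ variables, bounded by $K(1+\theta_i^2)$ for the sites and by $K$ for the patterns. By \eqref{eq:FP} their expectations are the components of $\omega$, up to $O(|M/N-\alpha|)$. Hence A3 gives $\E|\mathcal T(\omega)-\omega|^2\le K\epsilon_N$. Also $\E\Phi_N(\omega)=p+O(\epsilon_N)$.

On $\{L>2\}$ crude bounds suffice. Let $\Lambda$ be the operator norm of the matrix with rows $g_\mu$, so that $\Lambda^2\le2\|Z\|_\op^2+KNL$. Let $Y(\sigma)$ be the first sum in \eqref{eq:H}. Then $|\nabla Y(0)|\le K\Lambda$ and
\[
-\frac{C\Lambda^2}{2N}|\sigma|^2\le Y(\sigma)-Y(0)-\nabla Y(0)\cdot\sigma\le0 .
\]
These bounds give $|\log\int e^{-H_N}|\le K(N+\Lambda^2)$, by a Gaussian integral from above and by Jensen's inequality under the prior from below. The minimizer $\hat\sigma$ of $H_N$ satisfies $\frac\kappa2|\hat\sigma-\sigma_0|^2\le Y(\hat\sigma)-Y(\sigma_0)$, whence $|\hat\sigma|^2\le K(N+\Lambda^2)$. By Lemma~\ref{lem:LC} and $|\Phi_N(\omega)|\le K(1+L)$, the left side of \eqref{eq:gen} is therefore always at most $K(1+L)^2$. Finally,
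\[
\E(1+L)^2\one_{L>2}\le9\,\E(L-1)^2\le K/N .
\]
Averaging over the labels and the centroid proves \eqref{eq:rate}.
\end{proof}

\subsection{Convexities along curves}

Let $\mathcal V:\R\to\R\cup\{+\infty\}$ be any function as in A2. In this subsection only, for $s,\delta>0$ and $q,r\ge0$, we write
\begin{align*}
F(x,s)&=\log\E e^{-\mathcal V(x+\sqrt s\xi)},&\psi(x,q,s)&=\E F(x+\sqrt qv,s),\\
G(x,\delta)&=\log\int e^{-\mathcal V(\sigma)-\delta\sigma^2/2+x\sigma}d\sigma,&\ell(x,r,\delta)&=\E G(x+\sqrt rz,\delta).
\end{align*}
Completing the square gives
\begin{equation}\label{eq:FG}
G(x/s,1/s)=F(x,s)+\frac{x^2}{2s}+\frac12\log(2\pi s).
\end{equation}
The function $G$ is jointly convex, with $\partial_\delta G=-\frac12(G''+(G')^2)$. The function $F$ is concave in $x$ by Pr\'ekopa's theorem \cite{BL}. So \eqref{eq:FG} implies
\begin{equation}\label{eq:curv}
-1/s\le F''\le0,\qquad0\le G''\le1/\delta .
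\end{equation}
From now on $t>0$ is a dilation parameter.

\begin{prop}[Tangent inequalities]\label{prop:tangent}
Let $t>0$ and $x,x_1\in\R$.
\begin{enumerate}[label=(\roman*)]
\item Fix $q\ge0$ and $s>0$. Let $\bar h=\E F'$, $\bar r=\E(F')^2$ and $\bar\delta=-\E F''$, evaluated at $(x+\sqrt qv,s)$. If $q_1\ge0$ and $s_1>0$ satisfy $q_1+s_1=t^2q+ts$, then
\begin{equation}\label{eq:U1}
\psi(x_1,q_1,s_1)-\psi(x,q,s)\le\bar h(x_1-x)+\frac{\bar r}2(s_1-s)-\frac{\bar\delta}2\big[2(t-1)q+s\log t\big].
\end{equation}
If $s/t\le q+s$, then
\begin{equation}\label{eq:L2}
\psi(x,q+s-s/t,s/t)-\psi(x,q,s)\ge-\frac s2\big[(t-1)(\bar r+\bar\delta)-\bar\delta\log t\big].
\end{equation}
\item Fix $r\ge0$ and $\delta>0$. Let $\bar m=\E G'$, $\bar q=\E(G')^2$ and $\bar s=\E G''$, evaluated at $(x+\sqrt rz,\delta)$, and let $\bar\rho=\bar q+\bar s$. Then
\begin{equation}\label{eq:U2}
\ell(x,r,\delta/t)-\ell(x,r,\delta)\le\frac\delta2\big[(t-1)\bar q+\bar s\log t\big].
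\end{equation}
If $r_1=t^2(r+\delta)-t\delta\ge0$ and $\delta_1>0$, then
\begin{equation}\label{eq:L1}
\ell(x_1,r_1,\delta_1)-\ell(x,r,\delta)\ge\bar m(x_1-x)-\frac{\bar\rho}2(\delta_1-\delta)+\frac{\bar s}2\big[2(t-1)(r+\delta)-\delta\log t\big].
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
We compare two control problems of the form in Lemma~\ref{lem:control}, driven by the same Brownian motion on an interval $[0,T]$. The reference problem starts at $x$, has volatility one and switching time $\tau_0$. Let $Y$ be its optimal trajectory, and let $P$ and $b$ be the processes in \eqref{eq:mart}. The second problem starts at $x_1$, has volatility $c$ and switching time $\tau_1$, and its trajectory under a control $w$ is $Y^w$. Put $\chi=c^2\one_{\tau>\tau_1}-\one_{\tau>\tau_0}$. Since $dP=b\,dB$,
\begin{equation}\label{eq:key}
\E\Big[P_T(Y^w_T-Y_T)-\frac12\int_{\tau_1}^Tc^2w^2+\frac12\int_{\tau_0}^TP^2\Big]=\mathcal J-\frac12\E\int_{\tau_1}^Tc^2(w-P)^2,
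\end{equation}
where
\[
\mathcal J=(x_1-x)\E P_{\tau_0}+\int_0^T\Big[(c-1)\E b_\tau+\frac\chi2\,\E P_\tau^2\Big]d\tau .
\]

\emph{Proof of \eqref{eq:U1}.} Replacing $\mathcal V$ by $-F(\cdot,\eta)$ turns $F(x,s)$ into $F(x,s+\eta)$. Letting $\eta\downarrow0$ at the end, we may assume that $F$ is smooth up to $s=0$ with $F''$ bounded. Take $\tau_0=q$, $T=q+s$, and the terminal function $g=-\mathcal V$ in both problems. With $\vartheta=(\tau-q)/s$, choose
\[
c=t\ \text{ on }[0,q],\qquad c=\frac t{1+(t-1)\vartheta}\ \text{ on }[q,T].
\]
Then $\int_0^Tc^2=t^2q+ts$, so there is $\tau_1$ with $\int_0^{\tau_1}c^2=q_1$ and $\int_{\tau_1}^Tc^2=s_1$. The values of the two problems are $\psi(x,q,s)$ and $\psi(x_1,q_1,s_1)$. Concavity gives $g(Y_T^w)-g(Y_T)\le P_T(Y^w_T-Y_T)$. By \eqref{eq:key}, the left side of \eqref{eq:U1} is thus at most $\mathcal J$.

Let $\gamma(\tau)=\E P_\tau^2-\bar r$. By \eqref{eq:mart}, $\gamma\le0$ and $\E b_\tau=-\bar\delta$ on $[0,q]$, while $\gamma\ge0$ and $\E b_\tau=-\bar\delta-\gamma$ on $[q,T]$. In particular $\chi\gamma\le(c^2-1)\gamma\one_{\tau>q}$. As $\int_0^T\chi=s_1-s$,
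\begin{equation}\label{eq:J}
\mathcal J\le\bar h(x_1-x)+\frac{\bar r}2(s_1-s)-\bar\delta\int_0^T(c-1)+\frac12\int_q^T(c-1)^2\gamma .
\end{equation}
On $(q,T)$, \eqref{eq:curv} gives $\dot\gamma=\E b_\tau^2\le(\bar\delta+\gamma)/(T-\tau)$. Hence $(T-\tau)(\bar\delta+\gamma)$ is nonincreasing, and $\gamma\le\bar\delta\vartheta/(1-\vartheta)$. Our choice of $c$ satisfies $(c-1)\vartheta/(1-\vartheta)=1-c/t$. So the last two terms of \eqref{eq:J} add up to at most
\[
-\bar\delta(t-1)q-\frac{\bar\delta s}2\int_0^1(c-1)\Big(1+\frac ct\Big)d\vartheta .
\]
The integral equals $\log t$, because $\int_0^1c^2d\vartheta=t$ and $(1-1/t)\int_0^1c\,d\vartheta=\log t$.

\emph{Proof of \eqref{eq:L1}.} Take $\tau_0=r$. We will choose $T\ge r$, $c$ and $\tau_1$ with $\int_0^{\tau_1}c^2=r_1$. The terminal function is $G(\cdot,\delta+T-r)$ in the reference problem and $G(\cdot,\delta_1+\int_{\tau_1}^Tc^2)$ in the second. Since $\log\E e^{G(x+\sqrt s\xi,\delta+s)}=G(x,\delta)$, their values are $\ell(x,r,\delta)$ and $\ell(x_1,r_1,\delta_1)$. The reference value function at time $\tau\ge r$ is $G(\cdot,\delta+\tau-r)$.

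Use the control $w=P$. By joint convexity of $G$, the difference of the two terminal rewards is at least
\[
P_T(Y^w_T-Y_T)-\frac12(b_T+P_T^2)\Big(\delta_1-\delta+\int_0^T\chi\Big).
\]
By \eqref{eq:mart}, $\E(b_\tau+P_\tau^2)=\bar\rho$ for $\tau\ge r$, and $\E b_\tau=\bar s$ for $\tau\le r$. So \eqref{eq:key} bounds the left side of \eqref{eq:L1} from below by $\bar m(x_1-x)-\frac{\bar\rho}2(\delta_1-\delta)+\mathcal I$, where
\[
\mathcal I=\int_0^T\Big[(c-1)\E b_\tau-\frac\chi2(\bar\rho-\E P_\tau^2)\Big]d\tau .
\]

If $t\ge1$, take $\tau_1=T=r+(t-1)\delta$, with $c=t$ on $[0,r]$ and $c=t\delta/(\delta+\tau-r)\ge1$ on $[r,T]$. Then $\int_0^{\tau_1}c^2=r_1$ and $\chi=-\one_{\tau>r}$. By \eqref{eq:mart} and \eqref{eq:curv}, $(\delta+\tau-r)\E b_\tau$ is nondecreasing on $[r,T]$. There we thus have $\bar\rho-\E P_\tau^2=\E b_\tau\ge\bar sc/t$, and
\[
\mathcal I\ge\bar s\Big[(t-1)r+\int_r^T\Big(c-\frac12\Big)\frac ct\Big]=\bar s\Big[(t-1)(r+\delta)-\frac\delta2\log t\Big].
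\]

If $t<1$, take $T=r$ and $\tau_1=r_1/t^2=r-\delta(1/t-1)$, with $c=t$ on $[0,\tau_1]$ and $c=\delta/(\delta+r-\tau)$ on $[\tau_1,r]$. Now $\chi=c^2\one_{\tau>\tau_1}$ and $0\le b\le1/\delta$. On $[\tau_1,r]$ we get $\bar\rho-\E P_\tau^2=\bar s+\int_\tau^r\E b^2\le\bar s/c$. Hence
\[
\mathcal I\ge\bar s\Big[t\tau_1-r+\frac12\int_{\tau_1}^rc\Big]=\bar s\Big[(t-1)(r+\delta)-\frac\delta2\log t\Big].
\]

\emph{Proof of \eqref{eq:U2}.} Let $s=1/\delta$. Apply \eqref{eq:U1} with $q=q_1=0$, $s_1=ts$ and $x_1=tx$, and use \eqref{eq:FG}. With the derivatives of $F$ evaluated at $(x,s)$, this gives
\[
G(x/s,\delta/t)-G(x/s,\delta)\le\frac{t-1}{2s}(x+sF')^2+\frac12(1+sF'')\log t .
\]
At $(x/s,\delta)$ we have $G'=x+sF'$ and $G''=s+s^2F''$. So $G(\cdot,\delta/t)-G(\cdot,\delta)\le\frac\delta2[(t-1)(G')^2+G''\log t]$ everywhere, and we average over $z$.

\emph{Proof of \eqref{eq:L2}.} Let $\rho=q+s$. Apply \eqref{eq:L1} with base point $(x/s,q/s^2,1/s)$ and new point $(tx/s,\,t^2\rho/s^2-t/s,\,t/s)$. By \eqref{eq:FG}, the left side of \eqref{eq:L2} is at least
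\[
\frac{t-1}{2s}\Big[2\bar mx-\bar\rho+\frac{2\bar s\rho}s-x^2-\rho\Big]+\frac12\Big(1-\frac{\bar s}s\Big)\log t .
\]
Here $\bar m=x+s\bar h$ and $\bar s=s-s^2\bar\delta$. Integration by parts gives $\bar q=x^2+q+2s(x\bar h-q\bar\delta)+s^2\bar r$. The square bracket therefore equals $-s^2(\bar r+\bar\delta)$, and \eqref{eq:L2} follows.
\end{proof}

\subsection{Matching of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $s_*=\rho_*-q_*$. From \eqref{eq:FP} and Cauchy--Schwarz,
\[
0<s_*\le\min(\rho_*,\kappa^{-1}),\qquad m_*^2\le\rho_*,\qquad h_*^2\le\alpha r_* .
\]
Moreover $\delta_*>0$. Indeed, $sF_y''(x,s)$ is the covariance of $S$ and $u_y'(S)$ under the density proportional to $e^{u_y(S)-(S-x)^2/(2s)}$, and this is negative when $u_y$ is not affine.

We apply Proposition~\ref{prop:tangent}(i) to $\mathcal V=-u_y$ at $(\lambda ym_*,q_*,s_*)$, and take $\alpha\E_y$. We apply part (ii) to $\mathcal V(\sigma)=\phi(\sigma)+\kappa\sigma^2/2$ at $(\lambda h_*\theta,r_*,\delta_*)$, and take $\E_\theta$. By \eqref{eq:FP}, the barred coefficients average to the starred ones. For these functions the cases $s_1=0$ and $\delta_1=0$ follow by continuity.

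\textbf{Upper bound}: Every $\rho>0$ is of the form $\rho(t)=t^2q_*+ts_*$ with $t>0$. Let $0\le q\le\rho(t)$ and $m\in\R$, and add \eqref{eq:U1} and \eqref{eq:U2}. The terms containing $r_*$ and $h_*$ cancel against the last two terms of \eqref{eq:Phi}, and the logarithms cancel each other. We are left with
\begin{equation}\label{eq:up}
\Phi\big(\rho(t),q,m,r_*,\delta_*/t,h_*\big)-p\le-\frac{\delta_*}2(t-1)q_*+\frac{\delta_*}2\Big(\frac{\rho(t)}t-\rho_*\Big)=0 .
\end{equation}
If $t\ge t_0:=\delta_*/(\alpha C)$, the pair $(\delta_*/t,h_*)$ is admissible, and so $\widehat\Phi^\star(\rho(t),r_*)\le p$.

Now let $0\le\rho<\rho_0:=\rho(t_0)$. Since $F_y''\ge-C$, the map $q\mapsto\E F_y(x+\sqrt qv,s)+Cq/2$ is nondecreasing. Raising $\rho$ and $q$ by the same amount, we get
\[
\Phi(\rho,q,m,r_*,\alpha C,h_*)\le\Phi(\rho_0,q+\rho_0-\rho,m,r_*,\alpha C,h_*)\le p
\]
by \eqref{eq:up} at $t_0$. This proves the first inequality in \eqref{eq:saddle}.

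\textbf{Lower bound}: The function $r(t)=t^2(r_*+\delta_*)-t\delta_*$ increases from $0$ to $\infty$ on $t\ge\delta_*/(r_*+\delta_*)$. Take $t$ in this range with $s_*/t\le\rho_*$, and add \eqref{eq:L2} and \eqref{eq:L1}. For all $\delta\ge0$ and $h\in\R$ we obtain
\begin{equation}\label{eq:low}
\Phi\big(\rho_*,\rho_*-s_*/t,m_*,r(t),\delta,h\big)-p\ge\frac{s_*}2(t-1)(r_*+\delta_*)-\frac{s_*}2\Big(\frac{r(t)}t-r_*\Big)=0 .
\end{equation}
Let $s_+=\min(\rho_*,\kappa^{-1})$ and $t_1=s_*/s_+$. If $t\ge t_1$, the pair $(\rho_*-s_*/t,m_*)$ is admissible, and so $\Phi^\star(\rho_*,r(t))\ge p$.

If $r=r(t)$ with $t<t_1$, then $r<r(t_1)$, and we use the admissible pair $(\rho_*-s_+,m_*)$. Let $f(r,\delta,h)=\Phi(\rho_*,\rho_*-s_+,m_*,r,\delta,h)$. If $s_+=\kappa^{-1}$, then $\partial_rf=\frac12(\E G''-\kappa^{-1})\le0$. If $s_+=\rho_*$, then $(\partial_r+\partial_\delta)f=-\frac12\E(G')^2\le0$. In both cases $f(r,\delta,h)\ge f(r(t_1),\tilde\delta,h)$ for some $\tilde\delta\ge0$, and the right side is at least $p$ by \eqref{eq:low} at $t_1$.

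This proves \eqref{eq:saddle}. Since $\Phi^\star\le\widehat\Phi^\star$, both potentials satisfy $\inf_r\sup_\rho\le p\le\sup_\rho\inf_r$. The inequality $\sup_\rho\inf_r\le\inf_r\sup_\rho$ always holds.
\end{proof}

\subsection{Training and generalization errors}

\begin{proof}[Proof of Corollary~\ref{cor:errors}]
For $\gamma\in[1/2,3/2]$, let $p_N(\gamma)$ be the pressure with utility $\gamma u_y$. Let $\varphi(\gamma)$ be the corresponding potential \eqref{eq:Phi}, evaluated at the fixed point of $\gamma=1$. At that point, $\varphi$ and the right sides of \eqref{eq:FP} are smooth in $\gamma$, since their derivatives involve only tilted Gaussian moments of functions of polynomial growth. The residual in \eqref{eq:FP} is therefore $O(|\gamma-1|)$. Repeating the proof of \eqref{eq:rate} with the same trial point gives
\[
|p_N(\gamma)-p-(\gamma-1)\varphi'(1)|\le K\big(\epsilon_N+(\gamma-1)^2\big).
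\]
As $p_N$ is convex in $\gamma$, the choices $\gamma=1\pm\sqrt{\epsilon_N}$ yield $|p_N'(1)-\varphi'(1)|\le K\sqrt{\epsilon_N}$ for large $N$. Dividing by $M/N=\alpha+O(\epsilon_N)$ gives the first formula.

Given $\sigma$, $\theta$ and $y'$, the variable $g'\cdot\sigma/\sqrt N$ has law $\mathcal N(\lambda y'M_1,Q_{11})$. Since $\rho_*>0$, its total variation distance from $\mathcal N(\lambda y'm_*,\rho_*)$ is at most $K(|M_1-m_*|+|Q_{11}-\rho_*|)$. The second formula now follows from \eqref{eq:rate}.
\end{proof}

\section{Notable learning settings}\label{sec:examples}

\paragraph{The Shcherbina--Tirozzi equations.}
Up to the normalization of $\kappa$, the system below is the one in \cite[Chapter 3]{Tal}, written as in \cite[(2.9)--(2.10)]{CCM}.

\begin{corollary}
Let $u\in C^2(\R)$ be concave with bounded second derivative, and let $F(x,s)=\log\E e^{u(x+\sqrt s\xi)}$. For all $\alpha,\kappa>0$ and $\eta\in\R$, the system
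\[
s=\frac1{\kappa+\delta},\quad q=(r+\eta^2)s^2,\quad r=\alpha\E F'(\sqrt qv,s)^2,\quad\delta=-\alpha\E F''(\sqrt qv,s)
\]
has exactly one nonnegative solution.
\end{corollary}

\begin{proof}
Take $k=d=J=1$, $A_1=I$, $\theta=0$, $y_\mu=0$, $M=\lfloor\alpha N\rfloor$ and $V(\sigma)=\frac\kappa2|\sigma|^2-\eta\sum_i\sigma_i$. Then \eqref{eq:FPgen} is the stated system with $M/N$ in place of $\alpha$. Existence follows as in Remark~\ref{rem:exist}. Any solution has residual $O(1/N)$, so by \eqref{eq:gen} it satisfies $q=\lim\E\langle Q_{12}\rangle$ and $q+s=\lim\E\langle Q_{11}\rangle$.
\end{proof}

\paragraph{Softmax classification.}
Let $k=d=J$ be the number of classes. For $\mu\in I_j$, let $y_\mu$ be the $j$-th basis vector and $u_\mu(x)=\beta(x_j-\log\sum_le^{x_l})$. Class $j$ then has covariance $\Sigma_j$, and its mean is the $j$-th column of $\theta/\sqrt N$. The covariances need not commute. Hypothesis B1 holds for every $\beta>0$. Under B2, B3 and the conditions of Remark~\ref{rem:CR}, Theorem~\ref{thm:gen} gives $p_N=\Phi_N(\omega_*)+O(1/N)$. This is a positive-temperature counterpart of \cite{Loureiro}.

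\paragraph{Mismatched teacher--student models.}
Suppose that the inputs are standard Gaussian, and that the responses depend on them only through $y_\mu=\theta^\tp g_\mu/\sqrt N$, where $\theta^\tp\theta=NI$. Condition on the $y_\mu$ and on the responses. The inputs then have the form \eqref{eq:Hgen} with $A_1=I-\theta\theta^\tp/N$, and $u_\mu$ is the student's log-likelihood for the $\mu$-th response. Theorem~\ref{thm:gen} applies to every realization satisfying B1--B3. No relation between the teacher's channel and the student's likelihood or prior is needed.

\section{Conclusions and perspectives}

The exchange of optimizations asked for in \cite{CCGM}, and the uniqueness assumed in the cavity approach, both follow from log-concavity. The estimate \eqref{eq:gen} also has a practical reading: an approximate numerical solution of the equations predicts the pressure up to $1/N$ and the square of its residual.

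Several questions remain. Our constants are not uniform as $\kappa\downarrow0$ or $\beta\uparrow\infty$, and hard constraints on the patterns are excluded by B1. With several outputs we characterize the pressure by a unique fixed point, but we do not prove a minimax formula. That would require matrix versions of Proposition~\ref{prop:tangent}.

\appendix

\section{Lemmata}

\subsection{Strongly log-concave measures}

\begin{lemma}\label{lem:LC}
Let $\pi\propto e^{-H}$ on $\R^n$, where $H$ satisfies the conditions on $V$ in B2, and let $\hat x$ minimize $H$. Then $\pi(|x-\hat x|^{2l})\le K_l(n/\kappa)^l$ for all $l\ge1$, with $K_1=1$. For smooth $f$ of polynomial growth,
\[
\operatorname{Var}_\pi f\le\kappa^{-1}\pi(|\nabla f|^2),\qquad\pi(|f-\pi f|^4)\le K\kappa^{-2}\pi(|\nabla f|^4),
\]
where $K$ is an absolute constant.
\end{lemma}

\begin{proof}
The density of $\pi$ with respect to $\mathcal N(\hat x,\kappa^{-1}I)$ is nonincreasing along rays from $\hat x$. Hence the moments of $|x-\hat x|$ are at most the Gaussian ones. The variance bound is the Brascamp--Lieb inequality \cite{BL}, extended to nonsmooth $H$ by approximation. Applying it to $f$ and to $(f-\pi f)^2$, and using Cauchy--Schwarz, gives the last bound.
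\end{proof}

\subsection{The smoothed utility}

\begin{lemma}\label{lem:smooth}
Let $u$ satisfy B1, let $F(x,s)=\log\E e^{u(x+s^{1/2}\xi)}$, and let $0\preceq s\preceq RI$. Constants depend only on $C,k,R$.
\begin{enumerate}[label=(\roman*)]
\item One has $-CI\preceq\nabla^2F\preceq0$ and
\[
|\nabla F(x,s)|\le K(1+|\nabla u(0)|+|x|),\qquad|\nabla F(x,s)-\nabla u(x+s\nabla F(x,s))|\le K .
\]
\item If also $s\succeq R^{-1}I$, then $|\nabla^nF(x,ts)|\le Kt^{1-n/2}$ for $n=3,4$ and $0<t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\pi$ be the law of $\xi$ tilted by $e^{u(S)}$, where $S=x+s^{1/2}\xi$. Then $\nabla F=\pi(\nabla u(S))$ and $\nabla^2F=\pi(\nabla^2u(S))+\operatorname{Cov}_\pi(\nabla u(S))\succeq-CI$. Concavity is Pr\'ekopa's theorem. Lemma~\ref{lem:LC} applies to $\pi$ with $\kappa=1$, and the mode satisfies $|\hat\xi|\le|s^{1/2}\nabla u(x)|$. Since $\nabla u$ is $C$-Lipschitz, this gives the growth bound. Integration by parts gives $\pi(S)=x+s\nabla F$. As $\pi(|S-\pi S|^2)\le kR$, the last bound follows.

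(ii) Define $\pi$ and $\hat\xi$ with $ts$ in place of $s$. A Gaussian shift gives
\[
F(x+(ts)^{1/2}e,ts)=F(x,ts)-|e|^2/2+\log\pi(\exp(e\cdot\xi)).
\]
So it suffices to show that the third and fourth cumulants of $\pi$ are $O(t)$. The variable $\eta=\xi-\hat\xi$ has density proportional to $e^{-|\eta|^2/2-w(\eta)}$, where $0\le w(\eta)\le CRt|\eta|^2/2$ by Taylor's formula. Since $|e^{-w}-1|\le w$, its moments of order at most four are within $Kt$ of the standard Gaussian ones. The same then holds for its cumulants.
\end{proof}

\subsection{The control representation}

The following is a standard form of the representation in \cite{BD,Borell,AC}. Let $B$ be a standard Brownian motion.

\begin{lemma}\label{lem:control}
Fix a terminal function $g:\R\to\R$, a continuous volatility $c:[0,T]\to(0,\infty)$ and a switching time $a\in[0,T]$. Define
\[
\mathcal U(\tau,x)=\log\E e^{g(x+\int_\tau^Tc\,dB)}\ \ (\tau\ge a),\qquad
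\mathcal U(\tau,x)=\E\,\mathcal U\Big(a,x+\int_\tau^ac\,dB\Big)\ \ (\tau\le a).
\]
Suppose that $\mathcal U$ is smooth on $[a,T]\times\R$ with $\mathcal U''$ bounded. For a progressively measurable, square-integrable control $w$, let $Y^w_0=x$ and $dY^w=c\,dB+\one_{\tau>a}c^2w\,d\tau$. Then
\[
\mathcal U(0,x)=\max_w\E\Big[g(Y^w_T)-\frac12\int_a^Tc^2w^2d\tau\Big].
\]
The maximum is attained by the feedback control $w_\tau=\mathcal U'(\tau,Y_\tau)$, where $Y$ is the resulting trajectory. If $c\equiv1$, the processes $P_\tau=\mathcal U'(\tau,Y_\tau)$ and $b_\tau=\mathcal U''(\tau,Y_\tau)$ satisfy
\begin{equation}\label{eq:mart}
dP=b\,dB,\qquad\frac d{d\tau}\E P_\tau^2=\E b_\tau^2,\qquad\frac d{d\tau}\E b_\tau=-\one_{\tau>a}\E b_\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\mathcal U$ solves $\partial_\tau\mathcal U+\frac{c^2}2(\mathcal U''+\one_{\tau>a}(\mathcal U')^2)=0$. By It\^o's formula, the expected reward of $w$ equals
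\[
\mathcal U(0,x)-\frac12\E\int_a^Tc^2\big(w-\mathcal U'(\tau,Y^w_\tau)\big)^2d\tau .
\]
The feedback equation has a strong solution because $\mathcal U'$ is Lipschitz. For $c\equiv1$, differentiating the equation for $\mathcal U$ once and twice in $x$ gives $dP=b\,dB$ and $db=-\one_{\tau>a}b^2d\tau+\mathcal U'''dB$. The local martingale in the second identity is bounded, because $b$ is, and so it is a martingale.
\end{proof}

\section{Concentrations}\label{app:conc}

We combine the Brascamp--Lieb inequality for the Gibbs measure with the Gaussian Poincar\'e inequality for the disorder. For scalar spin overlaps, concentration from log-concavity goes back to \cite{ST,Tal}, and the rate $1/N$ for their variance appears in \cite{CCM}.

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $D=(Z,v,z)$ be the standard Gaussian vector of all the disorder, and put
\[
\Theta_0=1+\frac{\|Z\|_\op+|v|+|z|}{\sqrt N},\qquad\Theta=\Theta_0+\sum_{a\le3}\frac{|\sigma^a|}{\sqrt N}.
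\]
The symbol $\mathsf P$ stands for a quantity $K\Theta^n$ with $n$ an absolute constant; it may change from line to line. Every moment of $\Theta_0$ is bounded uniformly in $N$ \cite{Ver}.

\emph{Deterministic bounds.} Regard $X=(X_\mu)_\mu$ as a vector in $\R^{Mk}$. It is affine in $\sigma$ and affine in $D$. Let $\partial_e$ be the derivative in a unit direction $e$ of the disorder. By B3,
\[
|X|\le\mathsf P\sqrt N,\qquad\|\nabla_\sigma X\|_\op\le K\Theta_0,\qquad|\partial_eX|\le\mathsf P,\qquad\|\nabla_\sigma\partial_eX\|_\op\le K/\sqrt N .
\]
Let $l_\mu=1+|y_\mu|+\sum_{a\le3}|\nabla U^a_\mu|$. Lemma~\ref{lem:smooth}(i) gives $\sum_\mu l_\mu^2\le\mathsf PN$. The chain rule and $\|\nabla^2U_\mu\|_\op\le C$ then give
\begin{equation}\label{eq:mixed}
|\nabla_\sigma\partial_eH^t|\le\mathsf P .
\end{equation}
No regularity of $V$ is needed here, because $\partial_eH^t$ does not involve $V$.

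\emph{Moments.} The function $H^t-V$ is convex, and its gradient at $\sigma_0$ has norm at most $K\sqrt N\Theta_0^2$. The minimizer of $H^t$ is therefore within $K\sqrt N\Theta_0^2$ of $\sigma_0$. Lemma~\ref{lem:LC} gives $\langle\Theta^n\rangle_t\le K_n\Theta_0^{2n}$, so that $\E\langle\mathsf P\rangle_t\le K$ for all $t\in[0,1]$.

\emph{Derivatives of the observables.} Let $\eta_f=N^{-1/2}$ for a spin observable and $\eta_f=(Nt)^{-1/2}$ for a pattern observable. In the second case Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:fder}
|\nabla^a_\mu f|\le\frac{Kl_\mu}{N\sqrt t},\qquad|\nabla^a_\mu(\nabla^b_\mu)^\tp f|\le\frac{Kl_\mu}{Nt}.
\end{equation}
In both cases, therefore,
\begin{equation}\label{eq:grad}
|\nabla_{(\sigma^1,\sigma^2)}f|+|\partial_ef|\le\eta_f\mathsf P .
\end{equation}

\emph{Fluctuations.} Lemma~\ref{lem:LC} for two replicas and \eqref{eq:grad} give $\|f-\langle f\rangle_t\|_4\le K\eta_f$. Next,
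\[
\partial_e\langle f\rangle_t=\langle\partial_ef\rangle_t-\big\langle(f-\langle f\rangle_t)\big(\partial_eH^t(\sigma^1)+\partial_eH^t(\sigma^2)\big)\big\rangle_t .
\]
We bound the covariance by Cauchy--Schwarz and the variance inequality of Lemma~\ref{lem:LC}, using \eqref{eq:mixed} and \eqref{eq:grad}. The resulting bound is uniform in $e$, so $|\nabla_D\langle f\rangle_t|\le\eta_f\langle\mathsf P\rangle_t$. Lemma~\ref{lem:LC} for the Gaussian law of $D$ now gives $\|\langle f\rangle_t-\E\langle f\rangle_t\|_4\le K\eta_f$. Thus $\|\bar f\|_4\le K\eta_f$.

\emph{The remainder.} For spin observables $\mathcal Rf=0$ by definition. For pattern observables, \eqref{eq:fder} and $\sum_\mu l_\mu^2\le\mathsf PN$ give
\[
|\mathcal Rf|\le\frac{\mathsf P}t\Big(\sum_j\sum_{a,b\le3}|\Delta Q^j_{ab}|+\sum_{a\le2}|\Delta M_a|\Big).
\]
Cauchy--Schwarz and exchangeability of the replicas complete the proof.
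\end{proof}

\begin{thebibliography}{99}

\bibitem{Rosenblatt} F. Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. \emph{Psychol. Rev.} 65 (1958).

\bibitem{Gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21 (1988).

\bibitem{GD} E. Gardner and B. Derrida. Optimal storage properties of neural network models. \emph{J. Phys. A} 21 (1988).

\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized $M$-estimators in high dimensions. \emph{IEEE Trans. Inf. Theory} 64 (2018).

\bibitem{Mignacco} F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani and L. Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. \emph{ICML} (2020).

\bibitem{Loureiro} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborov\'a. Learning Gaussian mixtures with generalized linear models: precise asymptotics in high dimensions. \emph{NeurIPS} (2021).

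\bibitem{CCPV} M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand. State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees. arXiv:2507.19611.

\bibitem{ST} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.} 234 (2003).

\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{BCPS} J. Barbier, W.-K. Chen, D. Panchenko and M. S\'aenz. Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.

\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione. The replica-symmetric formula for the Shcherbina--Tirozzi model. arXiv:2612.04291.

\bibitem{SS} M. S\'aenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

\bibitem{CCGM} F. Camilli, P. Contucci, F. Gerace and E. Mingione. Variational bounds for perceptron learning from structured data. arXiv:2608.04882.

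\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. arXiv:1705.02780.

\bibitem{OpenAI} OpenAI. \emph{The free energy of the Ising random perceptron} and \emph{The free energy of the spherical random perceptron}. Preprints, 24 September 2026, github.com/openai/math.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870.

\bibitem{CCGM2} F. Camilli, P. Contucci, F. Gerace and E. Mingione. Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula. arXiv:2612.04281.

\bibitem{GT} F. Guerra and F. L. Toninelli. Quadratic replica coupling in the Sherrington--Kirkpatrick mean field spin glass model. \emph{J. Math. Phys.} 43 (2002).

\bibitem{CI} H.-B. Chen and V. Issa. High-temperature free energy for non-convex mean-field spin glasses with Mattis interactions. arXiv:2603.12034.

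\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26 (1998).

\bibitem{Borell} C. Borell. Diffusion equations and geometric inequalities. \emph{Potential Anal.} 12 (2000).

\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335 (2015).

\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214 (2004).

\bibitem{BS} Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32 (2004).

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

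\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
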